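# Rank tests and the cost of moralization in structural learning of generic Gaussian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A d-separation tree localizes the conditional independence tests needed to learn a directed acyclic graph (DAG). Such a tree must decompose the moral graph, which can be complete even when the DAG is very sparse. We determine whether this cost of moralization can be avoided for fully observed linear Gaussian networks with generic parameters, assuming that tests are answered without error. Let $n$ be the number of variables, and let $w$ and $k$ be the treewidth and the degeneracy of the skeleton. With conditional independence tests alone, $n^{\Omega(w)}$ tests are necessary in the worst case, for $w\ge4$ and $n\ge w^4$. With tests for the ranks of covariance submatrices, a deterministic algorithm that knows nothing about the graph recovers the Markov equivalence class with $2^{O(\min\{w,k^2\})}n^5$ tests. Both $w$ and $k^2$ are optimal exponents for rank tests, up to constant factors. The main step turns any rank-deficient submatrix of the precision matrix into a conditional independence by $O(n^2)$ further rank tests.

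**Keywords:** Bayesian network; d-Separation tree; Moral graph; Rank test; Structural learning; Treewidth

## 1. Introduction

A Bayesian network describes a joint distribution by a DAG together with the conditional distribution of each variable given its parents. Structural learning asks for the DAG, up to Markov equivalence. Constraint-based algorithms, such as the IC algorithm [17] and the PC algorithm [13], find it by conditional independence (CI) tests. Their main expense is the search for sets that separate pairs of variables.

Xie, Geng and Zhao [18] confined this search to the nodes of a d-separation tree. Liu, Guo and Jing [6] measured such a tree by the number of tests it may require, and asked which trees are the most efficient. They proved that the minimal d-separation trees are the clique trees of the minimal triangulations of the moral graph. Their characterization also shows a limit of the approach. Moralization joins all the parents of each vertex, so a single vertex with many parents makes every d-separation tree expensive.

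Later algorithms avoid the triangulation. Let $d$ be the maximum number of parents. Mokhtarian et al. need $O(n^2+nd^22^d)$ CI tests [7], or $O(n^2+nd^{\omega+1})$ CI tests when the skeleton has clique number at most $\omega$ [8]. Franquesa Monés, Zhang and Uhler [3], building on [12], need $n^{O(s)}$ CI tests, where $s$ is the size of the largest undirected clique of the essential graph. When the skeleton has treewidth $w$ and $d$ is unrestricted, these bounds give only $n^{O(w)}$. A separation tree of the skeleton would cost $2^{O(w)}n$, if it could be used.

We ask whether this smaller cost can be attained up to a polynomial, and show that the answer depends on the kind of test. We consider linear Gaussian networks with generic parameters and no hidden variables, and we assume that tests are exact. In this setting, a CI test asks whether a minor of a special shape vanishes in the covariance matrix. A *rank test* returns the rank of an arbitrary submatrix. These ranks were characterized by Sullivant, Talaska and Draisma [14], and they are used to discover hidden variables [4]. Without hidden variables they identify nothing that CI tests do not. Nevertheless, they change the worst-case number of tests, as follows.

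| Restriction on the skeleton | CI tests | Rank tests |
|---|---|---|
| treewidth at most $w$ | $n^{\Theta(w)}$ | $2^{\Theta(w)}n^{O(1)}$ |
| degeneracy at most $k$ | $n^{\Theta(k)}$ | $2^{\Theta(k^2)}n^{O(1)}$ |

The upper bounds for CI tests follow from [3,8], and the other bounds are proved here. In the CI column, the parameter is assumed to lie between $4$ and $n^{1/4}$. For treewidth $\log n$, polynomially many rank tests thus suffice, while $n^{\Omega(\log n)}$ CI tests are necessary. Up to a polynomial factor, our upper bound is also never worse than the bounds of [3,7,8].

Section 2 fixes the terminology. Section 3 constructs the decomposition used by the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Notation and definitions

Graphical terms not defined here are as in [5,6].

### 2.1. Undirected graphs and separation trees

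The subgraph of a graph $H$ induced by a vertex set $U$ is written $H_U$. A vertex set is *complete* if its vertices are pairwise adjacent, and a *clique* is a maximal complete set. A graph is *triangulated* if its vertices can be ordered so that the earlier neighbours of each vertex form a complete set. Such an ordering can start at any prescribed vertex. A triangulated graph has no more cliques than vertices, and they can be listed in polynomial time [15].

**Definition 1.** Let $T$ be a tree whose nodes are vertex sets covering $H$. It is a *separation tree* of $H$ if, for every edge $(C,C')$ of $T$, the vertices outside $C\cap C'$ on the two sides of that edge form disjoint sets that are separated by $C\cap C'$. Its *cost* is
$$f(T)=\sum_{C}\binom{|C|}{2}2^{|C|-2}.$$

Separation trees are also known as tree decompositions. The *treewidth* of $H$ is the least $w$ for which some separation tree has all nodes of size at most $w+1$. The *degeneracy* is the least $k$ such that every nonempty subgraph has a vertex of degree at most $k$. We use the following fact [10].

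**(S)** If $H$ has treewidth at most $w$ and $Y$ is a vertex set, the vertices can be partitioned into $U_1,X,U_2$ so that $|X|\le w+1$, no edge joins $U_1$ to $U_2$, and $|Y\cap U_i|\le 2|Y|/3$ for $i=1,2$.

### 2.2. Directed graphs and d-separation trees

Let $G=(V,E)$ be a DAG with $n$ vertices. We write $pa(v)$, $ch(v)$ and $de(v)$ for the parents, children and proper descendants of $v$. The *family* of $v$ is $fa(v)=pa(v)\cup\{v\}$. The smallest ancestral set containing $U$ is $An(U)$. The *skeleton* is obtained by ignoring directions, and the *moral graph* $G^m$ joins any two vertices that lie in a common family.

A path is *open* given $Z$ if none of its non-colliders lies in $Z$ and all of its colliders lie in $An(Z)$. Vertices $x,y\notin Z$ are *d-separated* by $Z$ if no path between them is open. Equivalently, $Z$ separates them in the moral graph of $G_{An(Z\cup\{x,y\})}$ [5].

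Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures [17]. They are then *Markov equivalent*. The *essential graph* directs exactly those edges of the skeleton whose direction is the same throughout the equivalence class [1].

Throughout, $d$ is the maximum number of parents, and $w$ and $k$ are the treewidth and degeneracy of the skeleton. We let $s$ be the largest size of a complete set whose edges are all undirected in the essential graph. Thus $s-1\le k\le\min\{d,w\}$.

Using d-separation in Definition 1 gives the *d-separation trees* of $G$ [18]. Among those in which no node contains another, a tree is *minimal* if its collection of nodes cannot be properly refined.

**Theorem 1.** *(See Liu et al. [6].) The d-separation trees of a connected DAG $G$ are the separation trees of $G^m$. The minimal ones are the clique trees of the minimal triangulations of $G^m$.*

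**Example 1.** Let the edges of $G$ be $i\to n$ for $1\le i<n$. The skeleton has a separation tree of cost $n-1$. The moral graph is complete, so every d-separation tree costs at least $\binom n2 2^{n-2}$.

### 2.3. Gaussian networks and rank tests

A *Gaussian network* on $G$ is given by equations
$$\xi_v=\sum_{u\in pa(v)}\lambda_{vu}\xi_u+\varepsilon_v\qquad(v\in V),$$
with independent Gaussian errors of variances $1/\tau_v>0$. Let $\mathcal M(G)$ be the set of the resulting covariance matrices $\Sigma$. The precision matrix is
$$\Theta=\Sigma^{-1}=L^{\top}\operatorname{diag}(\tau)\,L,\qquad L=I-(\lambda_{vu}).$$

**Definition 2.** A *rank test* returns $\operatorname{rank}\Sigma_{A,B}$ for chosen sets $A,B\subseteq V$. A matrix $\Sigma\in\mathcal M(G)$ is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. It is *rank faithful* to $G$ if each submatrix has the largest rank that it attains on $\mathcal M(G)$.

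Rank faithfulness holds outside a proper algebraic subset of the parameters, and it is what we mean by *generic*. The statement $x\perp y\mid Z$ holds exactly when $\Sigma_{Z\cup\{x\},Z\cup\{y\}}$ is singular, so a CI test is a rank test. A statement that is not a d-separation fails somewhere on $\mathcal M(G)$ [13]. Hence rank faithfulness implies faithfulness.

For $A,B\subseteq U\subseteq V$ and $\Theta^U=(\Sigma_{U,U})^{-1}$, the nullity theorem [2] gives
$$\operatorname{rank}\Theta^U_{A,B}=\operatorname{rank}\Sigma_{U\setminus B,\,U\setminus A}+|A|+|B|-|U|.\tag{1}$$
For disjoint $F$ and $P$, let $\Sigma^{F|P}$ be the conditional covariance matrix of $\xi_F$ given $\xi_P$. Its inverse is the $F\times F$ block of $\Theta^{F\cup P}$, and for $A,B\subseteq F$,
$$\operatorname{rank}\Sigma^{F|P}_{A,B}=\operatorname{rank}\Sigma_{A\cup P,\,B\cup P}-|P|.\tag{2}$$
So one rank test gives the rank of any submatrix of $\Sigma^{F|P}$ or of its inverse.

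We write $\rho(A,B)=\operatorname{rank}\Theta_{A,B}$, and we call $(A,B)$ *deficient* if $\rho(A,B)<\min\{|A|,|B|\}$.

**Definition 3.** A *link* from $A$ to $B$ is a triple $(a,e,b)\in A\times V\times B$ with $a,b\in fa(e)$. Links are *disjoint* if any two of them differ in each of the three coordinates. A *cover* of $(A,B)$ is a triple $(A',Q,B')$ of subsets of $A,V,B$ such that every link $(a,e,b)$ has $a\in A'$, $e\in Q$ or $b\in B'$. Its *size* is $|A'|+|Q|+|B'|$.

## 3. Construction of the decomposition

We first show that a deficient pair leads to a conditional independence, and that deficient pairs are easy to find in large sparse DAGs. We then show that one suitable independence is enough to split a learning problem.

### 3.1. From ranks to conditional independences

In this subsection, $\Sigma$ is rank faithful to $G$. The first lemma is the counterpart, for the precision matrix, of the trek separation theorem [14].

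**Lemma 1.** *The rank $\rho(A,B)$ equals the maximum number of disjoint links from $A$ to $B$, and also the minimum size of a cover of $(A,B)$.*

**Proof.** By (1), each submatrix of $\Theta$ has its largest possible rank on the model. For $|A|=|B|$, the Cauchy–Binet formula gives
$$\det\Theta_{A,B}=\sum_{|R|=|A|}\det L_{R,A}\,\det L_{R,B}\prod_{e\in R}\tau_e .$$
This polynomial is nonzero exactly when both determinants are nonzero polynomials for some $R$. The terms of $\det L_{R,A}$ correspond to the bijections $\phi:R\to A$ with $\phi(e)\in fa(e)$, and different bijections give different monomials. Hence $\det\Theta_{A,B}\ne0$ exactly when there are $|A|$ disjoint links.

Applying this to all square submatrices proves the first equality. The second is Menger's theorem for the network with layers $A$, $V$ and $B$. □

**Lemma 2.** *Given a deficient pair, $O(n^2)$ rank tests produce a list of $O(n^2)$ CI statements that contains a true statement of the form*
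$$x\perp y\mid V\setminus\bigl(de(x)\cup\{x,y\}\bigr).$$

**Proof.** Let $(A,B)$ be deficient. While deleting one element from $A$ or from $B$ lowers the rank, delete it. This takes $O(n^2)$ tests and keeps the pair deficient. Let $r=\rho(A,B)$ at the end.

A minimum cover now has $A'=B'=\emptyset$, since deleting an element of $A'$ or $B'$ would lower the rank. The only minimum cover is therefore $(\emptyset,Q,\emptyset)$, where
$$Q=\{e: fa(e)\text{ meets both }A\text{ and }B\},\qquad |Q|=r.$$
A set of $r$ disjoint links gives an injection $\beta:Q\to B$ with $\beta(e)\in fa(e)$, and likewise an injection into $A$.

We do not know $Q$, but $n$ tests give the set
$$K=\{u\in V:\rho(A\cup\{u\},B\cup\{u\})=r\}.$$
We claim that
$$u\in K\iff \{u\}\cup ch(u)\subseteq Q.\tag{3}$$
If the right side holds, $(\emptyset,Q,\emptyset)$ covers the enlarged pair, so $u\in K$. Conversely, a cover of size $r$ of the enlarged pair restricts to a minimum cover of $(A,B)$, so it must be $(\emptyset,Q,\emptyset)$. It covers the links $(u,e,u)$ for all $e\in\{u\}\cup ch(u)$, which proves (3). In particular, $K\subseteq Q$.

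Since $|Q|<n$, a topological order of $G$ has a last vertex $x$ outside $Q$. By (3), $de(x)\subseteq K$. The family of $x$ misses $A$ or $B$, and by symmetry we may assume that it misses $B$. We claim that, for $u\in K$,
$$u\in de(x)\iff\rho\bigl((K\setminus\{u\})\cup\{x\},B\bigr)=|K|.\tag{4}$$

Suppose that $x=u_0\to u_1\to\dots\to u_j=u$. Take the links $(u_{i-1},u_i,\beta(u_i))$ for $1\le i\le j$, and the links $(e,e,\beta(e))$ for the other $e\in K$. These are $|K|$ disjoint links, so the rank is $|K|$.

Suppose instead that $u\notin de(x)$. A link from $de(x)\cup\{x\}$ to $B$ has its middle coordinate in $de(x)$, because $fa(x)$ misses $B$. Hence $\bigl(K\setminus(de(x)\cup\{u\}),\,de(x),\,\emptyset\bigr)$ is a cover of size $|K|-1$. This proves (4).

Since $|B|>r\ge|K|$, there is a vertex $y\in B\setminus K$. It lies neither in $fa(x)$ nor in $de(x)$. The required independence now follows from the local Markov property.

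To form the list, try every $x\notin K$ with each of the two sets $A,B$. Compute a candidate for $de(x)$ by (4), and list the corresponding statement for every $y$ outside this candidate and different from $x$. □

**Example 2.** Take $n=5$ in Example 1. No entry of $\Theta$ is zero, but $\rho(\{1,2\},\{3,4\})=1$. We obtain $K=\{5\}$. For $x=1$, rule (4) gives $de(1)=\{5\}$, and the list contains the true statement $1\perp3\mid\{2,4\}$.

To find deficient pairs, number the vertices arbitrarily and form three lists that depend only on $n$.

- For each $i\ge0$ with $2^i\le n$, fix $q_i=\lfloor n/2^i\rfloor$ disjoint sets of size $2^i$. The list $\mathcal L_1$ consists of all ordered pairs of these sets with the same $i$.
- Let $N$ be the largest power of two with $N\le n$, and identify the set $Y$ of the first $N$ vertices with a vector space over $\mathbb F_2$. For $z\ne0$, put $A_z=\{y\in Y:z\cdot y=0\}$ and $B_z=Y\setminus A_z$. The list $\mathcal L_2$ consists of the pairs $(A_z,B_z)$.
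- The list $\mathcal L_3$ consists of all pairs of disjoint nonempty sets of equal size, ordered by the largest vertex that they use.

The first two lists have $O(n^2)$ members in total. Put
$$\kappa=\min\bigl\{d+1,\ 2^{8k+8},\ 36(w+1)^2\bigr\}.$$
The summation over scales in the next proof follows the idea of Pippenger's lower bound for superconcentrators of depth two [9]. The use of $\mathcal L_2$ is the standard discrepancy bound for Hadamard matrices.

**Lemma 3.** *If $n>\kappa$, then $\mathcal L_1\cup\mathcal L_2$ contains a deficient pair. If $n\ge6w+9$, then one of the first $3^{6w+9}$ pairs of $\mathcal L_3$ is deficient.*

**Proof.** Suppose that $n>d+1$. Take a vertex $x$ without children and a vertex $y\notin fa(x)$. There is no link from $\{x\}$ to $\{y\}$, and this pair is in $\mathcal L_1$.

Suppose that $n>2^{8k+8}$ and that no pair of $\mathcal L_1$ is deficient. Put $c_e=|fa(e)|$, so that $\sum_e c_e=n+|E|\le(k+1)n$. Fix $i\le8k+8$. For each of the $q_i^2$ pairs, at least $2^i$ families meet both of its sets. The family of $e$ meets at most $\min\{q_i,c_e\}$ of the sets. Hence $q_i^22^i\le\sum_e\min\{q_i,c_e\}^2$, and so
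$$n/2<q_i2^i\le\sum_e\min\{q_i,\ c_e^2/q_i\}.$$
Since $q_{i+1}\le q_i/2$, two geometric series give $\sum_i\min\{q_i,c_e^2/q_i\}\le4c_e$. Summing over $0\le i\le8k+8$ yields $(8k+9)n/2<4(k+1)n$, a contradiction.

Suppose that $n>36(w+1)^2$, so that $N>18(w+1)^2$. Apply (S) to the skeleton and $Y$. Every link from $U_1$ to $U_2$ has its middle coordinate in $X$. We may assume that $u=|Y\cap U_1|\ge|Y\cap U_2|$, and then $N/3\le u\le2N/3$. Put $\Delta_z=|A_z\cap U_1|-|B_z\cap U_1|$. Parseval's identity gives
$$\sum_{z\ne0}\Delta_z^2=u(N-u)\ge2N^2/9.$$
Thus $|\Delta_z|>2(w+1)$ for some $z$. As $\Theta$ is symmetric, we may exchange the two sets and assume that $\Delta_z>0$. The triple $(A_z\setminus U_1,X,B_z\setminus U_2)$ is then a cover of size at most $N/2-\Delta_z+2|X|<N/2$.

Finally, let $n\ge6w+9$ and apply (S) to the first $6w+9$ vertices. Each of $U_1,U_2$ contains at least $w+2$ of them. Choose $w+2$ of them on each side. The resulting pair has the cover $(\emptyset,X,\emptyset)$, so it is deficient. □

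### 3.2. From conditional independences to the essential graph

We shall apply these lemmas to conditional distributions. The next lemma says when this is allowed.

**Lemma 4.** *Let $F_0,F_1,P$ be disjoint, and let $F=F_0\cup F_1$. Suppose that $F_0$ is complete in $G$, that $pa(v)\subseteq F\cup P$ for all $v\in F_1$, and that $F_1\cap An(F_0\cup P)=\emptyset$. If $\Sigma$ is rank faithful to $G$, then $\Sigma^{F|P}$ is rank faithful to $G_F$.*

**Proof.** Consider any parameter values. The errors of $F_1$ are independent of $\xi_{F_0\cup P}$. Given $\xi_P$, the variables of $F_1$ therefore satisfy their original equations, with the terms from $P$ as constants. The conditional covariance matrix of $F_0$ lies in $\mathcal M(G_{F_0})$ because $F_0$ is complete. No edge points from $F_1$ to $F_0$, so $\Sigma^{F|P}\in\mathcal M(G_F)$.

Every matrix of $\mathcal M(G_F)$ arises in this way, by giving coefficient zero to all edges not in $G_F$. Thus $\Sigma\mapsto\Sigma^{F|P}$ maps $\mathcal M(G)$ onto $\mathcal M(G_F)$, and (2) proves the lemma. □

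As in [3,12], we maintain an ordered partition of $V$ into *blocks*, such that every edge between two blocks points to the later block. Fix a block $W$, let $P$ be the union of the earlier blocks, and let $U=P\cup W$. Since $U$ is ancestral, we may work in $G_U$.

To *split* $W$ is to find a nonempty proper subset $D\subset W$ with no edge from $D$ to $W\setminus D$. We can then replace $W$ by $W\setminus D$ followed by $D$.

The next two lemmas need only faithfulness. The first is essentially known [3,12], and we include its proof for completeness.

**Lemma 5.** *Suppose we are given distinct $x\in U$ and $y\in W$, and sets $P\setminus\{x\}\subseteq Z\subseteq Z'\subseteq U\setminus\{x,y\}$, such that $x\perp y\mid Z$ holds and $x\perp y\mid Z'$ fails. Then $O(n)$ CI tests split $W$.*

**Proof.** Add the vertices of $Z'$ to $Z$ one at a time, and stop just before independence fails. For the resulting $Z$, the set
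$$D=\{u\in U\setminus(Z\cup\{x,y\}): x\not\perp y\mid Z\cup\{u\}\}$$
is a nonempty subset of $W\setminus\{y\}$.

Let $u\in D$. By the moral graph criterion, $u\notin An(Z\cup\{x,y\})$. Take a path between $x$ and $y$ that is open given $Z\cup\{u\}$. All its vertices lie in $An(Z\cup\{x,y,u\})$. A child $u'$ of $u$ in $G_U$ lies outside this set, so it is not on the path. The path is therefore open given $Z\cup\{u'\}$, and $u'\in D$. □

Let $H=(G_U)^m$. By faithfulness, its edges are the nonzero off-diagonal positions of $\Theta^U$, so $O(n^2)$ CI tests find it.

A *piece* is a subset $F\subseteq U$ that is complete in $H$ and has at most one vertex in $P$. A *witness* in $F$ is a true statement
$$x\perp y\mid Z\cup(P\setminus\{x\}),$$
where $x\in F$ and $y\in F\cap W$ are distinct and $Z\subseteq(F\cap W)\setminus\{x,y\}$. Its *order* is $|Z|$. Since $x$ and $y$ are adjacent in $H$, any witness splits $W$ by Lemma 5, with $Z'=U\setminus\{x,y\}$.

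**Lemma 6.** *With $O(n^4)$ CI tests and polynomial time, we can either split $W$ or list at most $n^2$ pieces for which one of the following holds.*

*(a) Every edge of $H$ with an end in $W$ belongs to the skeleton, and all edges inside $W$ are undirected in the essential graph.*

*(b) Some listed piece $F$ has a witness of order at most $s$, and has a partition $F_0\cup F_1$ that satisfies the graphical conditions of Lemma 4 with $P\setminus F$ in place of $P$.*

**Proof.** Consider each pair of distinct vertices $x\in U$, $y\in W$ that are not adjacent in $H$. Start with $Z=U\setminus\{x,y\}$. As in [16], delete single vertices of $W$ from $Z$ while this can be done with $x\perp y\mid Z$ remaining true. Over all pairs, this takes $O(n^4)$ tests.

At the end, $Z\cap W\subseteq An(\{x,y\})$. Otherwise, let $u$ be the last vertex of $(Z\cap W)\setminus An(\{x,y\})$ in a topological order. Some path between $x$ and $y$ is open given $Z\setminus\{u\}$ but not given $Z$, so $u$ is a non-collider on it. Following the path along its arrows from $u$ leads to $x$, to $y$ or to a collider. Since $u\notin An(\{x,y\})$, it leads to a collider, and so $u$ has a proper descendant in $Z$. This descendant also lies in $W\setminus An(\{x,y\})$, contrary to the choice of $u$.

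Suppose that $x$ and $y$ have a common neighbour $v\in W\setminus Z$ in $H$. Then
$$\Theta^{U\setminus\{v\}}_{xy}=-\Theta^U_{xv}\Theta^U_{vy}/\Theta^U_{vv}\ne0,$$
and Lemma 5 splits $W$, with $Z'=U\setminus\{x,y,v\}$.

Assume that this never occurs, and fix a topological order of $G$ that respects the blocks. The order is used only in the proof. We obtain the following property.

(∗) If $v\in W$ has two earlier neighbours in $H$, at least one of which is in $W$, then they are adjacent in $H$.

Let $p\in P$. By (∗), if $y\to v$ is an edge inside $W$ and $v$ is adjacent to $p$ in $H$, then so is $y$. The non-neighbours of $p$ in $W$ therefore split $W$, unless they are none or all of $W$. We may thus assume that a set $P_0\subseteq P$ is adjacent in $H$ to all of $W$, and that the rest of $P$ is adjacent to none of $W$.

By (∗), $H_W$ is triangulated. List the pieces $C$ and $C\cup\{p\}$, for all cliques $C$ of $H_W$ and all $p\in P_0$.

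For $v\in W$, let $N(v)$ be the set of earlier neighbours of $v$ in $H_W$. Then $pa(v)\subseteq P_0\cup N(v)$. Let $W_0$ be the longest initial segment of $W$ on which equality holds. The skeleton of $G_{W_0}$ is the triangulated graph $H_{W_0}$. We can reorient it acyclically and without v-structures, starting from any vertex.

Such a reorientation keeps $G$ acyclic, since $W_0$ is an interval of the order. It also preserves the v-structures of $G$, since all vertices of $W_0$ have the same parents $P_0$ outside $W_0$. Hence all edges inside $W_0$ are undirected in the essential graph. If $W_0=W$, this proves (a).

Otherwise, let $v$ be the first vertex of $W\setminus W_0$, and choose $x\in(P_0\cup N(v))\setminus pa(v)$. The set $N(v)$ is a complete subset of $W_0$, so $|N(v)|\le s$. Start with $C=N(v)\cup\{v\}$. While some $u\in W$ has $N(u)=C$, add $u$ to $C$. At all times, $C=N(v^*)\cup\{v^*\}$ for the last vertex $v^*$ of $C$.

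The final set $C$ is a clique of $H_W$. If not, let $u$ be the first vertex of $W\setminus C$ that is adjacent to all of $C$. It comes after $v^*$, since otherwise it would lie in $N(v^*)$. Thus $C\subseteq N(u)$. By (∗) and the choice of $u$, the set $N(u)$ has no other member. So $u$ could have been added, a contradiction.

Put $F=C\cup\{x\}$, $F_0=N(v)\cup\{x\}$ and $F_1=C\setminus N(v)$. Then $F$ is listed, and $F_0$ is complete in $G$. The vertices of $F_1$ come after $F_0\cup P$ and have all their parents in $C\cup P$. The conditions of Lemma 4 follow. Finally, the local Markov property gives
$$x\perp v\mid(pa(v)\cap W)\cup(P\setminus\{x\}),$$
which is a witness of order at most $s$. □

Note that $H_W$ is the moral graph of $G_W$. The listed pieces are thus the nodes of the minimal d-separation trees of the components of $G_W$, with at most one vertex added to each.

**Theorem 2.** *There is a deterministic algorithm that is given only $V$, makes exact rank tests, and returns the essential graph of $G$ whenever $\Sigma\in\mathcal M(G)$ is faithful. It spends polynomial time per test. If $\Sigma$ is rank faithful, the number of tests is*
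$$O\Bigl(n^5\min\Bigl\{3^{6w},\ \sum_{j=0}^{s}\binom{\kappa}{j}\Bigr\}\Bigr),\qquad\kappa=\min\bigl\{d+1,\ 2^{8k+8},\ 36(w+1)^2\bigr\}.$$
*In particular, it is $2^{O(w)}n^5$ and $2^{O(k^2)}n^5$.*

**Proof.** Start with the single block $V$. Apply Lemma 6 to an unfinished block $W$. If this does not split $W$, start three searches in each listed piece $F$.

1. Test all possible witnesses in $F$, in increasing order.
2. Form $\mathcal L_1\cup\mathcal L_2$ on the vertex set $F$, and scan it for a pair that is deficient for the inverse of $\Sigma^{F|P\setminus F}$. Apply the procedure of Lemma 2 to the first such pair. Test those listed statements that have the form of a witness, once $P\setminus F$ is added to the conditioning set.
3. Do the same with $\mathcal L_3$.

Run these at most $3n^2$ searches in rounds, with one test per search in each round. When a witness is found, stop and split $W$. If all searches of the first kind end without a witness, stop and declare $W$ finished. In that case, Lemma 6(a) holds.

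Splitting another block does not change the set $P$ of $W$. So each block is processed once, and fewer than $2n$ blocks are processed in total.

When all blocks are finished, Lemma 6(a) gives the skeleton and shows that the edges inside blocks are undirected. Every edge between blocks points forward in $G$. The same holds for each DAG equivalent to $G$, because $\Sigma$ is faithful to it too and the run depends only on $\Sigma$. We have therefore found the essential graph.

Now let $\Sigma$ be rank faithful, and let $M$ be the minimum in the statement. It suffices to show that each block needs $O(n^2M)$ rounds.

In case (a), each piece is complete in $G$. Its size is at most each of $s+1$, $\kappa$ and $w+1$. All searches of the first kind then end within $O(n^2M)$ rounds.

In case (b), consider the piece $F$ supplied by Lemma 6. By Lemma 4, Lemmas 2 and 3 apply to $G_F$, whose parameters $d,k,w$ do not exceed those of $G$. A vertex of $F\cap P$ is not a proper descendant of any vertex in $G_F$. Hence the true statement of Lemma 2 is a witness, after its two vertices are exchanged if necessary.

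If $|F|>\kappa$, the second search succeeds within $O(n^2)$ rounds. If $|F|\le\kappa$, the first succeeds within $n^2\sum_{j\le s}\binom\kappa j$ rounds. Likewise, if $|F|\ge6w+9$, the third search succeeds within $O(3^{6w}+n^2)$ rounds. If $|F|<6w+9$, the first succeeds within $|F|^22^{|F|}=O(3^{6w})$ rounds. This proves the bound, and the last assertion follows from $s\le k+1$. □

Every separation tree $T$ of a skeleton with an edge has $f(T)\ge2^{w-1}$. For rank faithful $\Sigma$, the running time is therefore polynomial in $n$ and the *minimum* cost of a separation tree of the *skeleton*. The algorithm never has to find that tree.

## 4. Lower bounds on the number of tests

In this section, $\Sigma$ is rank faithful and tests are exact, so the answers depend only on the DAG. An algorithm may be randomized. It must return the essential graph with probability at least $2/3$ for each DAG in the given class, and we count its tests in the worst case. A test is *positive* if the tested submatrix has less than full rank.

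**Lemma 7.** *Suppose that the relabellings of a DAG have at least three different skeletons, and that each permitted test is positive for at most a fraction $\delta$ of the relabellings. Then learning these relabellings takes at least $1/(3\delta)$ tests.*

**Proof.** Choose a relabelling uniformly at random, and fix the random choices of an algorithm that makes at most $q$ tests. If no test is positive, it follows a fixed sequence of tests and gives a fixed output. The probability that some test in this sequence is positive is at most $q\delta$. The fixed output is correct with probability at most $1/3$. Averaging over the random choices gives $2/3\le q\delta+1/3$. □

For $n\ge3$, the condition on skeletons holds whenever the DAG is not complete and some vertex is adjacent to all others. This is the case in all the constructions below.

### 4.1. Conditional independence tests

**Theorem 3.** *Let $w\ge4$ and $n\ge w^4$. Learning rank faithful Gaussian networks on $n$ vertices with skeleton treewidth at most $w$, by CI tests alone, takes at least*
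$$\tfrac16\bigl(\sqrt n/w\bigr)^{\lfloor w/2\rfloor-1}$$
*tests, which grows as $n^{\Omega(w)}$. This holds even if the moral graph is given.*

**Proof.** Put $r=\lfloor w/2\rfloor-1$ and $q=\lfloor\sqrt n/2\rfloor$. Take sets $S_1,S_2$ of size $r$ and vertices $c,b_1,\dots,b_q$. Divide the remaining vertices into sets $A_1,\dots,A_q$, each of size at least $q$. For every $i$ and every $a\in A_i$, include the edges
$$a\to c,\qquad a\to b_i,\qquad c\to b_i.$$
Join each vertex of $S_1\cup S_2$ to all other vertices, placing $S_1$ first and $S_2$ last in the topological order. The moral graph is complete. Deleting $S_1\cup S_2\cup\{c\}$ leaves a forest, so the treewidth is at most $2r+2\le w$.

Suppose that $x\perp y\mid Z$. Then $S_1\subseteq Z$ and $S_2\cap Z=\emptyset$. There are three kinds of nonadjacent pairs.

- If $x,y\in\bigcup_iA_i$, the path $x\to c\leftarrow y$ shows that no $b_i$ lies in $Z$.
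- If $x=b_i$ and $y\in A_j$ with $j\ne i$, the path $y\to c\to b_i$ forces $c\in Z$. The paths $b_i\leftarrow a\to c\leftarrow y$ then force $A_i\subseteq Z$.
- If $x=b_i$ and $y=b_j$, again $c\in Z$. The paths $b_i\leftarrow a\to c\leftarrow a'\to b_j$ force $A_i\subseteq Z$ or $A_j\subseteq Z$.

Fix a test, relabel at random, and condition on the roles of $x$ and $y$. Then $Z$ is a uniformly random set of the given size among the other vertices. For disjoint sets $I,I'$ of those vertices, the event $Z\cap(I\cup I')=I$ has probability at most $1/\binom{|I|+|I'|}{|I|}$, by symmetry.

Apply this to $(S_1,\{b_1,\dots,b_q\})$ in the first case, and to $(A_i,S_2)$ and, if needed, $(A_j,S_2)$ in the others. We obtain $\delta\le2/\binom{q+r}{r}$. Since $\binom{q+r}r\ge(\sqrt n/w)^r$, Lemma 7 completes the proof. □

### 4.2. Rank tests

If a rank test is positive, every largest square submatrix of the tested matrix is singular. By (1), it therefore suffices to bound the fraction of relabellings for which a fixed pair $(A,B)$ with $|A|=|B|$ is deficient.

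For treewidth we hide a missing edge in a clique, as is done for CI tests in [3,19].

**Theorem 4.** *For $w\ge1$, learning rank faithful Gaussian networks on $w+2$ vertices with skeleton treewidth at most $w$ takes at least $\frac13\binom{w}{\lfloor w/2\rfloor}$ rank tests.*

**Proof.** Let all pairs except $x,y$ be adjacent. Let $\lfloor w/2\rfloor$ vertices be common parents of $x$ and $y$, and let the others be common children. The treewidth is $w$.

Suppose that $(A',Q,B')$ is a cover of size less than $|A|=|B|$. Put $A_0=A\setminus A'$ and $B_0=B\setminus B'$. Then $|A_0|>|Q|+|B'|$ and $|B_0|>|Q|+|A'|$. Any $a\in A_0\setminus Q$ and $b\in B_0\setminus Q$ are distinct and nonadjacent, since otherwise they give an uncovered link. So we may assume that $A_0\setminus Q=\{x\}$ and $B_0\setminus Q=\{y\}$.

The inequalities now give $A'=B'=\emptyset$, $A=Q\cup\{x\}$ and $B=Q\cup\{y\}$. Each common child $e$ lies in $Q$, because of the link $(x,e,y)$. No common parent $z$ lies in $Q$, because $(x,x,z)$ would be uncovered. Thus $A\cap B$ is the set of common children, and $\delta\le1/\binom w{\lfloor w/2\rfloor}$. Apply Lemma 7. □

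For degeneracy we need a graph with families at every scale, so that the argument of Lemma 3 fails. The construction combines the layered random networks used for superconcentrators [9] with the idea of reserving absorbing sets [11].

**Theorem 5.** *For all sufficiently large $k$, there is a DAG on $2^{O(k)}$ vertices, with skeleton degeneracy at most $k$, such that learning rank faithful Gaussian networks on its relabellings takes $2^{\Omega(k^2)}$ rank tests. Hence $2^{o(k^2)}n^{O(1)}$ rank tests do not suffice.*

**Proof.** Let $t$ be a large integer, and put $g=2^t$ and $J=6t$. We call a probability *negligible* if it is $2^{-\Omega(t^2)}$, with an absolute constant.

*The graph.* The vertex set consists of the following parts.

- There are levels $V_0,\dots,V_J$ of sizes $m_j=50t^22^{J-j}$. Each level other than $V_0$ has an upper and a lower half.
- There are sets $S_1,S_2,C$, each of size $3t$. The members of $C$ are called *centres*.
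- Each centre has $g^2$ *attendants* of its own.

All edges follow the order: $S_1$; the upper halves of $V_J,\dots,V_1$; $V_0$; the lower halves of $V_1,\dots,V_J$; the centres; the attendants; $S_2$.

The $N$ vertices of $V_0\cup\dots\cup V_{J-1}$ are *ordinary*. The others are *special*, and there are at most $4tg^2$ of them. We take the union of four sets of edges, with all random choices independent.

- **(E1)** Each vertex of $S_1\cup S_2$ is joined to all other vertices. Each centre is joined to its attendants and to all vertices of all levels.
- **(E2)** Each special vertex is joined to $g^4$ *private neighbours* in $V_0$. These sets of neighbours are disjoint.
- **(E3)** For $1\le j\le J$, each vertex of $V_j$ is joined to each vertex of $V_0\cup\dots\cup V_{j-1}$ with probability $3/\ell_j$. Here $\ell_j=m_j/25$ for $j<J$, and $\ell_J=t$.
- **(E4)** Any two ordinary vertices are joined with probability $\gamma t/N$, where $\gamma$ is a large constant.

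We have $n=2^{O(t)}$. List the vertices as $V_0,\dots,V_J$, attendants, centres, $S_1,S_2$. Each vertex has $O(t)$ later neighbours in expectation. By Chernoff's bound, the degeneracy is $O(t)$ with probability at least $1/2$.

*Colours.* Given $(A,B)$, colour $A\setminus B$ red, $B\setminus A$ blue, $A\cap B$ black, and the other vertices white. Call a set $U$ *linked* if there are disjoint links, with all coordinates in $U$, whose first coordinates form $A\cap U$ and whose last coordinates form $B\cap U$. A linked set has equally many red and blue vertices. If $V$ can be partitioned into linked sets, then $(A,B)$ is not deficient.

A single black or white vertex is linked. A set $U$ with exactly one red and one blue vertex is linked if $G_U$ has a path between them that is open given the white vertices of $U$. This follows from (1) and Lemma 1, applied to a rank faithful matrix for $G_U$. In particular, an adjacent red–blue pair is linked. So is a red–blue pair together with a common white child or a common black parent.

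Now colour the vertices independently of one another and of the edges. Let red, blue, black and white have arbitrary probabilities $\alpha,\alpha,\mu,\zeta$. We shall prove that

$$\Pr\bigl(|A|=|B|\text{ and }(A,B)\text{ is deficient}\bigr)\text{ is negligible.}\tag{5}$$

Except with negligible probability, the following three statements hold.

- **(G1)** Each colour of probability at least $1/g$ occurs among the attendants of every centre. Each colour of probability at least $g^{-3}$ occurs among the private neighbours of every special vertex.
- **(G2)** In each of $S_1,S_2,C$, at most $t$ vertices have a colour of probability less than $1/g$.
- **(G3)** If $\alpha<g^{-3}$, at most $t$ special vertices are red or blue.

Indeed, the failure probabilities are at most $8ne^{-g}$, $3(9t/g)^t$ and $(8t/g)^t$. On the event that these statements hold and $|A|=|B|$, we choose disjoint linked sets in four steps. The unused red and blue vertices always remain equal in number.

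*Step 1: preparing the centres.* If $\alpha\ge1/g$, each centre $c$ has a red attendant $a$ and a blue attendant $b$. Use the link $(c,b,b)$ if $c\in A$, and the link $(a,a,c)$ if $c\in B$. Together with the attendants used, $c$ forms a linked set in which $c$ is not a middle coordinate. Any red parent $x$ and blue parent $y$ of $c$ can later be added to this set by the link $(x,c,y)$.

*Step 2: the special vertices.* If $\alpha\ge g^{-3}$, pair each unused red or blue special vertex with a private neighbour of the opposite colour. Otherwise, at most $t$ special vertices are red or blue, and we leave them unused. Steps 1 and 2 do not inspect the random edges.

*Step 3: leaving at most $2t$ vertices of each of the two colours.* First let $\alpha>1/100$. All unused red and blue vertices are ordinary. Except with negligible probability, there are $q\ge N/200$ of each colour. Take a maximum matching between them in (E4).

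If it has at most $q-t$ edges, König's theorem gives a red set and a blue set, of total size $q+t$, with no edge of (E4) between them. The smaller set has size $i\ge t$, and the larger has size at least $q/2$. The probability that such sets exist is at most
$$\sum_{i\ge t}2N^{2i}e^{-\gamma ti/400}.$$
Since $\log N=O(t)$, this is negligible for large $\gamma$.

Now let $\alpha\le1/100$. Call a vertex of $V_j$, $j\ge1$, *usable* if it is black and in the upper half, or white and in the lower half. The expected number of usable vertices is $(1-2\alpha)m_j/2\ge0.49m_j$. Since $m_j\ge50t^2$, Hoeffding's bound gives two facts, except with negligible probability. Every level has at most $m_j/50$ red and at most $m_j/50$ blue vertices. Every level with $j\ge1$ has at least $0.4m_j$ usable vertices.

Process $V_1,\dots,V_J$ in turn, exposing the edges (E3) from one usable vertex at a time to the levels of smaller index. If it has an unused red neighbour and an unused blue neighbour there, form a linked set from the three vertices. While those levels contain at least $\ell_j$ unused vertices of each colour, this succeeds with conditional probability at least $(1-e^{-3})^2>0.9$.

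Hence, except with negligible probability, processing $V_j$ has one of two outcomes. Either it forms at least $0.3m_j$ linked sets, or it leaves fewer than $\ell_j$ unused vertices of one of the two colours in the levels of smaller index.

Let $r_j$ be the total number of unused red vertices after $V_j$ has been processed. Initially, $r_0\le m_0/25+t\le m_0/10$. If $r_{j-1}\le m_{j-1}/10=m_j/5$, the first outcome is impossible. For $j<J$, counting the colour in the second outcome gives
$$r_j\le\ell_j+\sum_{i\ge j}m_i/50+t\le m_j/10.$$
This continues the induction. The vertices of $V_J$ are special, so the last level gives $r_J\le\ell_J+t=2t$.

*Step 4: absorbing the remainder.* At least one of the following cases applies.

- Suppose that $\alpha\ge1/g$. The remaining red and blue vertices are ordinary, so they are parents of every centre. Add them in pairs to distinct sets from Step 1.
- Suppose that $\alpha,\mu<1/g$. While a remaining red or blue vertex lies in $S_2$, pair it with any remaining vertex of the opposite colour, to which it is adjacent. By (G2), $S_2$ has at least $2t$ white vertices. Use them as common children for the other pairs.
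- Suppose that $\alpha,\zeta<1/g$. Proceed in the same way with $S_1$, using its black vertices as common parents.
- Suppose that $\alpha<1/g$ and $\mu,\zeta\ge1/g$. At least $2t$ centres are black or white, and each has a white attendant. Each remaining red or blue vertex is a parent of every centre, or else has a black private neighbour that is a parent both of it and of every centre. These neighbours are distinct and unused. Assign a different black or white centre to each red–blue pair. With the white attendant and the required private neighbours, we obtain an open path whose only collider is that centre, and hence a linked set.

All vertices still unused are black or white and form linked sets on their own. This proves (5).

*Fixing the graph.* Fix the four colour counts, with equally many red and blue vertices, and take the colour probabilities to be the corresponding proportions. These counts are then a most likely outcome among at most $(n+1)^3$ possibilities. Conditional on them, the colouring is uniform.

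By (5), the expected fraction of deficient pairs with these counts is at most $(n+1)^32^{-\Omega(t^2)}$. The sum of these expectations over all counts is still negligible, since $n=2^{O(t)}$. By Markov's inequality, some DAG has degeneracy $O(t)$ and makes all these fractions $2^{-\Omega(t^2)}$ simultaneously. Choose $t$ to be a sufficiently small constant multiple of $k$, rounded down, and apply Lemma 7. □

## 5. Conclusions

For generic Gaussian networks without hidden variables and with exact tests, the cost of moralization depends on the kind of test. No algorithm based on CI tests alone is polynomial in $n$ and the cost of a best separation tree of the skeleton. An algorithm based on rank tests achieves this. Its exponents $O(w)$ for treewidth and $O(k^2)$ for degeneracy are both optimal for rank tests, up to constant factors.

The tests may involve many variables, and we have proved no finite-sample guarantee. The factor $n^5$ and the numerical constants have not been optimized. The lower bounds concern algorithms that see only the answers to tests. It remains open whether the numerical entries of a generic covariance matrix allow learning in time $2^{o(k^2)}n^{O(1)}$.
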